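# Depinning of Interacting Flux Lines in the Non-Hermitian Bose–Hubbard Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the grand canonical ground state of the Hatano–Nelson model for bosons with a finite on-site repulsion. The site potentials are independent, identically distributed and bounded, with a density of bounded variation. In every dimension, and for all positive values of the hopping and the repulsion, we find the imaginary vector potentials $g$ that leave the mean energy per site unchanged in the thermodynamic limit. If the Green function of the Hermitian ground state is exponentially localised, they form the convex body $\{g: g\cdot x\le\gamma(x)\text{ for all }x\}$, where $\gamma$ is a many-body Lyapunov exponent. Otherwise only $g=0$ has this property. Thus the transverse Meissner effect is equivalent to localisation, and the critical field is determined by $\gamma$. Localisation is characterised by a finite-volume condition, which holds when the hopping is small.

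---

**1.** Random Hamiltonians with an imaginary vector potential describe magnetic flux lines that are held by columnar defects and pulled sideways by a transverse field [1,2]. For one line in one dimension the outcome is known. Goldsheid and Khoruzhenko [3] proved that the non-real eigenvalues accumulate on the curve $\gamma(z)=|g|$, where $g$ is the vector potential and $\gamma$ is the Lyapunov exponent of a Hermitian reference problem (see [4] for the real eigenvalues).

A superconductor, however, has a two-dimensional cross-section and contains a positive density of lines, which repel each other. For this system Nelson and Vinokur [1] predicted a *transverse Meissner effect*: in the Bose glass phase [5] the lines do not tilt until the field exceeds a critical value. Lehrer and Nelson [6] analysed the corresponding lattice model with periodic defects by mean-field and renormalisation group methods. Nakamura and Hatano [7] conjectured, from chains without disorder, that the critical field of an interacting system is its inverse correlation length. Rigorous results on localisation in the ground state, such as [8,9], concern $g=0$ and deal with rotators or with chains that reduce to free fermions.

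In this paper we find the critical field for lines with on-site repulsion in a random potential, in any dimension. As in [3], the answer is expressed through a Hermitian reference problem. No parameter is assumed to be small.

We consider the following operator on the bosonic Fock space over the torus $(\mathbb Z/L\mathbb Z)^d$:

$$
\mathcal H_L(g)=-t\sum_{x,e}e^{g\cdot e}a^*_{x+e}a_x+\sum_x\Big[q_xn_x+\frac U2n_x(n_x-1)\Big]. \tag{1}
$$

Here $e$ runs over the $2d$ unit lattice vectors, $n_x=a_x^*a_x$ and $g\in\mathbb R^d$. The chemical potential is included in $q_x$.

Throughout, $d\ge1$, $t>0$ and $0<U<\infty$. The $q_x$ are independent identically distributed bounded random variables whose density has bounded variation on $\mathbb R$; the uniform distribution is an example. We write $\mathrm{Prob}$ and $\langle\cdot\rangle$ for probability and mean with respect to $q$, and $|x|$ for the maximum norm. Positive constants $c,C$ may depend on the parameters of the model, but not on the volume or on the realisation of $q$.

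In the $N$-particle sector, (1) is an irreducible matrix with non-positive off-diagonal entries. Its eigenvalue of smallest real part, $E^{(N)}$, is therefore real and simple. Since $E^{(0)}=0$ and $E^{(N)}\ge UN^2/(2L^d)-CN$, the ground state energy $E_L(g)=\min_NE^{(N)}$ is attained at some $N\le CL^d$. Our subject is

$$
\delta_L(g)=L^{-d}\,[E_L(0)-E_L(g)].
$$

This is the free energy per unit volume gained from the field in an infinitely thick sample. Its gradient is the mean tilt of the lines per site.

**2.** We first describe the reference problem. Let $\Lambda$ be the torus or a cube $B_R(x)=\{y\in\mathbb Z^d:|y-x|<R\}$. Let $H$ be the operator (1) on $\Lambda$ with $g=0$; in a cube, hopping across the boundary is omitted. Let $E$ be its ground state energy, and let $\Delta_\Lambda$ be the difference between the two smallest of the numbers $E^{(N)}$. By (7) below, $\Delta_\Lambda>0$ with probability one. There is then a unique normalised non-negative ground state $\Omega$. Put

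$$
G_\Lambda(x,y;\tau)=\begin{cases}(\Omega,\;a_y\,e^{-\tau(H-E)}a_x^*\,\Omega),&\tau\ge0,\\ (\Omega,\;a_x^*\,e^{\tau(H-E)}a_y\,\Omega),&\tau<0.\end{cases}
$$

This function is non-negative and symmetric in $x,y$. Write $S_\Lambda(x,y)$ for its supremum over $\tau$ and $\hat G_\Lambda(x,y)$ for its integral over $\tau$. The passage from the centre of a cube to its boundary is measured by

$$
\Phi_R(x)=t\sum_{(w,v)\in\partial B_R(x)}\hat G_{B_R(x)}(x,w),
$$

where $\partial B$ is the set of pairs of neighbours with $w\in B$, $v\notin B$. We call the reference problem *localised* if, for some $m>0$,

$$
\mathrm{Prob}\{\Phi_R(0)>e^{-mR}\}=o(R^{-d})\qquad(R\to\infty). \tag{2}
$$

**Theorem 1.** *Make the assumptions of Section 1.*

*(i) If the reference problem is localised, then with probability one $G_{B_R(0)}(x,y;\tau)$ has a limit $G(x,y;\tau)$ as $R\to\infty$, and*

$$
\log\sup_\tau G(0,x;\tau)=-\gamma(x)+o(|x|)\qquad(|x|\to\infty), \tag{3}
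$$

*where $\gamma$ is a non-random norm on $\mathbb R^d$.*

*(ii) If the reference problem is not localised, put $\gamma\equiv0$. In either case let $K=\{g:\ g\cdot x\le\gamma(x)\text{ for all }x\}$. Then*

$$
\lim_{L\to\infty}\langle\delta_L(g)\rangle=0\ \text{ if }g\in K,\qquad \liminf_{L\to\infty}\langle\delta_L(g)\rangle>0\ \text{ if }g\notin K. \tag{4}
$$

*(iii) If $g$ is an interior point of $K$, then for some $c>0$ we have $0\le E_L(0)-E_L(g)\le e^{-cL}$ with probability tending to one.*

So the lines resist some non-zero field if and only if (2) holds, and in that case they depin exactly at the boundary of $K$. For $d=1$ this boundary is given by $|g|=\gamma(1)$, the many-body counterpart of the equation in [3].

Condition (2) can be checked in a finite volume. Put

$$
p(R,m)=\mathrm{Prob}\{\Phi_R(x)>e^{-mR}\text{ for some }x\in B_R(0)\}.
$$

**Theorem 2.** *Under the same assumptions there are $\eta>0$ and $\ell_*$ with the following property. If $p(\ell,m)\le\eta$ for some $\ell\ge\ell_*$ and $m\ge\ell^{-1/2}$, then*

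$$
p(R,m/2)=O(R^{-4d}). \tag{5}
$$

*In particular, for fixed $U$ and a fixed law of $q_0$, the reference problem is localised for all small $t$, and then $c\log(1/t)\le\gamma(e)\le\log(1/t)+C$ for unit lattice vectors $e$.*

The argument of [3] rests on an identity between determinants. In Section 3 we replace it by inequalities between permanents. Sections 4 and 5 use them to construct $\gamma$ and to treat $g\in K$. The main step is the converse, in Sections 6 and 7. There we show that if $\delta_L(g)$ is small, the field can be represented by a function $u$ of mean slope $g$ whose increments are controlled by Green functions. The existence of such functions forces localisation.

We begin with three elementary estimates. Let $\rho_x=(\Omega,n_x\Omega)$. The inequality $(a_x\Omega,(H-E)a_x\Omega)\ge0$ reads

$$
U(\Omega,n_x(n_x-1)\Omega)\le t\sum_{y\sim x}(\Omega,a_x^*a_y\Omega)-q_x\rho_x .
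$$

At a site where $\rho_x$ is largest, the Schwarz inequality gives $\rho_x\le\bar\rho:=1+(2dt+\|q\|_\infty)/U$. Hence, with $C_0=1+2\bar\rho$,

$$
G_\Lambda(x,y;\tau)\le C_0e^{-\Delta_\Lambda|\tau|}. \tag{6}
$$

Next,

$$
\mathrm{Prob}\{\Delta_\Lambda<\alpha\}\le C|\Lambda|\sqrt\alpha\qquad(0<\alpha\le1). \tag{7}
$$

To see this, add $s$ to all the $q_x$. The function $\min_N(E^{(N)}+sN)$ has at most $C|\Lambda|$ corners in $[-1,2]$. Its slopes are integers, so $\Delta_\Lambda$ is at least the distance from $s$ to the nearest corner. The average of $\mathrm{Prob}\{\Delta_\Lambda<\alpha\}$ over $s\in[0,\sqrt\alpha]$ is therefore at most $C|\Lambda|\sqrt\alpha$. The shift changes the law of the potential by at most $C|\Lambda|s$ in total variation, and (7) follows.

Finally,

$$
c|\Lambda|^{-2}S_\Lambda\le\hat G_\Lambda\le2\Delta_\Lambda^{-1}S_\Lambda\,[1+\log(C_0/S_\Lambda)]. \tag{8}
$$

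The upper bound follows from (6). For the lower bound, note that $C|\Lambda|^2-(H-E)$ has non-negative entries in the sectors adjacent to that of $\Omega$. Hence $G_\Lambda(x,y;\tau+s)\ge e^{-C|\Lambda|^2|s|}G_\Lambda(x,y;\tau)$ when $s$ and $\tau$ have the same sign.

**3.** We now approximate (1) by a dimer model. In the spirit of Griffiths [10], each site is replaced by many two-state sites.

Let $M$ be a large integer, $\varepsilon=1/(UM)$, and let $\beta$ be a multiple of $1/U$. A *point* is a pair $X=(x,\tau)$ with $x\in\Lambda$ and $\tau\in\varepsilon\mathbb Z/\beta\mathbb Z$. A *step* leads from $X$ to $Y=(y,\tau+\varepsilon)$ and has weight

$$
A(X,Y)=1-\varepsilon q_x\ \text{ if }y=x,\qquad A(X,Y)=\varepsilon te^{g\cdot e}\ \text{ if }y=x+e.
$$

Each point has $M$ *slots*. Slot $i$ of $X$ consists of two vertices $X_i^-$ and $X_i^+$, joined by an *idle* edge of weight 1. For each step from $X$ to $Y$ and all $i,j$, join $X_i^+$ to $Y_j^-$ by an edge of weight $A(X,Y)/M$. This defines a bipartite graph.

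The weight of a matching is the product of the weights of its edges. Let $Z$ be the total weight of the perfect matchings, and $Z(a,b)$ that of the matchings which miss exactly the vertices $a,b$. Put

$$
\mathcal G(X,Y)=\frac1{MZ}\sum_{i,j}Z(X_i^-,Y_j^+).
$$

We write $\mathbf P$ and $\mathbf E$ for the law of a perfect matching $\sigma$ chosen in proportion to its weight. A slot is *occupied* if its idle edge is not used, and $n(X)$ is the number of occupied slots at $X$.

Let $\mathsf A$ be the second quantisation of the one-step matrix $A$, and let $\Theta=\prod_x\prod_{k<n_x}(1-k/M)$. The matrix elements of $\mathsf A$ between occupation numbers $n,n'$ are permanents divided by $\prod_x\sqrt{n_x!\,n'_x!}$. Counting the choices of occupied slots gives, with $J=\beta/\varepsilon$ and $0\le k<J$,

$$
Z=\operatorname{tr}(\mathsf A\Theta)^J,\qquad Z\,\mathcal G((x,0),(y,k\varepsilon))=\operatorname{tr}\big[\mathsf A(\Theta\mathsf A)^{J-k-1}a_y\Theta(\mathsf A\Theta)^ka_x^*\big].
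$$

In the $N$-particle sector we have $\mathsf A\Theta=1-\varepsilon\mathcal H+O(\varepsilon^2)$, $\|\mathsf A\|\le e^{C\varepsilon N}$ and $\|\Theta\|\le e^{-\varepsilon U(N^2/|\Lambda|-N)/2}$. So, as $\varepsilon\to0$, the two traces converge to $\operatorname{tr}e^{-\beta\mathcal H}$ and $\operatorname{tr}[e^{-(\beta-\tau)\mathcal H}a_ye^{-\tau\mathcal H}a_x^*]$, uniformly in $\tau=k\varepsilon$.

By *the limit* we mean $\varepsilon\to0$ followed by $\beta\to\infty$, with $\Lambda$ and $q$ fixed. In the limit, $-\beta^{-1}\log Z$ tends to the ground state energy. If $g=0$, then $\mathbf En(X)\to\rho_x$ and $\mathcal G((x,0),(y,\tau))\to G_\Lambda(x,y;\tau)$. After $\varepsilon\to0$ the error in the last relation is exponentially small in $\beta$, uniformly for $|\tau|\le\beta/2$. Hence suprema and Riemann sums over $\tau$ converge too.

The function $\log Z$ is convex in $g$. It is also even, because time reversal, $(x,\tau)_i^\pm\mapsto(x,-\tau)_i^\mp$, changes $g$ into $-g$. Thus $\delta_L$ is convex, even and non-negative. It is locally bounded uniformly in $L$ and $q$, and hence locally Lipschitz uniformly in $L$ and $q$.

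To *switch* two matchings along an alternating path or cycle is to exchange their edges on it. This preserves the product of their weights. The first lemma is a two-sided form of the Simon–Lieb inequality [11]. A Simon–Lieb inequality for dimers was proved by this kind of switching in [12], and related inequalities for permanents appear in [13]. In the lemma the step weights may be arbitrary positive numbers, and vertices outside $D$ may have been deleted.

**Lemma 1.** *Let $\Gamma,\Gamma'$ be two such graphs, each having a perfect matching, which induce the same weighted graph on a set $D$ of points. For $X\in D$,*

$$
\mathcal G(X,Y)\le\mathbf 1_{Y\in D}\,\mathcal G'(X,Y)+\sum_{V\to W}\mathcal G'(X,V)A(V,W)\,\mathcal G(W,Y). \tag{9}
$$

*The sum is over the steps of $\Gamma$ which leave $D$ and the steps of $\Gamma'$ which enter $D$, each with its own weight.*

*Proof.* Let $\sigma$ be a matching of $\Gamma$ missing exactly $a=X_i^-$ and $b=Y_j^+$, and let $\sigma'$ be a perfect matching of $\Gamma'$. Their edges inside $D$ form an alternating path starting at $a$, possibly of length zero. Switch along it. There are three cases.

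- The path ends at $b$. Then $\sigma$ becomes perfect and $\sigma'$ misses $a,b$.
- It ends at a vertex $V_k^+$ whose $\sigma$-edge $V_k^+W_l^-$ leaves $D$. Delete that edge. Then $\sigma$ misses $W_l^-,b$ and $\sigma'$ misses $a,V_k^+$.
- It ends at a vertex $W_l^-$ whose $\sigma'$-edge $V_k^+W_l^-$ enters $D$. Delete that edge. Again $\sigma$ misses $W_l^-,b$ and $\sigma'$ misses $a,V_k^+$.

Given the case and the deleted edge, the operation is injective, since the path is still the component of $a$ in $D$. Summing over matchings and slots gives (9). ∎

Take $g=0$ and a cube $B\subset\Lambda$, and let $D$ consist of all points over $B$. Apply (9) to the graphs of $\Lambda$ and $B$, sum over the time of $Y$, and pass to the limit:

$$
\hat G_\Lambda(x,y)\le t\sum_{(w,v)\in\partial B}\hat G_B(x,w)\hat G_\Lambda(v,y)\qquad(x\in B,\ y\notin B). \tag{10}
$$

Here Green functions are extended by zero outside their domains. If we apply (9) to the two graphs in both orders and use (6) and the symmetry in $x,y$, we also obtain

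$$
|G_\Lambda(x,y;\tau)-G_{B_R(x)}(x,y;\tau)|\le C_0\Phi_R(x)\qquad(B_R(x)\subset\Lambda). \tag{11}
$$

**Lemma 2.** *On a cube or a torus, for distinct points $X,Y,W$,*

$$
\mathcal G(X,Y)\,\mathcal G(Y,W)\le[1+2\,\mathbf En(Y)]\,\mathcal G(X,W).
$$

*Proof.* Fix vertices $a=X_k^-$ and $b=W_l^+$. By the symmetry between slots, it suffices to show that

$$
\sum_iZ(a,Y_i^+)Z(Y_i^-,b)\le[1+2\,\mathbf En(Y)]\,Z(a,b)Z.
$$

Take a pair of matchings counted on the left. The alternating path from $Y_i^-$ ends at $a$ or at $b$; parity excludes $Y_i^+$. Switch along it, and add the idle edge of slot $i$ to the first matching. We obtain a perfect matching $\sigma$ and a matching $\sigma'$ missing $a,b$, in one order or the other. In each case the map to $(\sigma,\sigma',i)$ is injective.

If the path ended at $b$, slot $i$ is occupied in $\sigma$. These terms contribute at most $\mathbf En(Y)Z(a,b)Z$.

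If it ended at $a$, slot $i$ is idle in $\sigma$, and its idle edge lies on the path of $\sigma\cup\sigma'$ from $a$ to $b$. Let $j$ be the first slot of $Y$ along this path which is idle in $\sigma$. The terms with $i=j$ contribute at most $Z(a,b)Z$.

If $i\ne j$, exchange the $\sigma'$-partners of $Y_i^+$ and $Y_j^+$. This preserves the weight and splits off an alternating cycle through slot $i$. Switch along the cycle, so that slot $i$ becomes occupied in $\sigma$. The path from $a$ to slot $j$ is unchanged, so $j$ can be recovered and the operation is injective. These terms contribute at most $\mathbf En(Y)Z(a,b)Z$. ∎

We also need a lower bound. Let $x=x_0,\dots,x_k=y$ be a shortest lattice path, with $k\ge1$. Consider the sequences of steps which start over $x$ at a time in $[-1,0)$, jump from $x_{j-1}$ to $x_j$ at a time in $[j-1,j)$, and end over $y$ at a time in $[k,k+1)$. Put

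$$
\mathcal W(\sigma)=\varepsilon^2\sum_{\text{sequences}}\ \prod_{\text{steps}}A\ \prod_{\text{points }X}\Big(1-\frac{n(X)}M\Big).
$$

Routing such a sequence through idle slots of $\sigma$ produces, injectively, a matching that misses one vertex at each end. Therefore

$$
\varepsilon^2\sum_{-1\le s<0}\ \sum_{k\le\tau<k+1}\mathcal G((x,s),(y,\tau))\ge\mathbf E\mathcal W. \tag{12}
$$

Let $g=0$. All points involved lie in $\bigcup_j\{x_j\}\times[j-1,j+1]$. Near the limit, the sum of $n(X)/M$ over this set has mean at most $Ck$. Moreover, with probability tending to one as $\varepsilon\to0$, the total particle number is at most $M/2$. By Markov's inequality, near the limit,

$$
\mathbf P\{\mathcal W\ge t^ke^{-Ck}\}\ge\tfrac12. \tag{13}
$$

Put $d_\Lambda=\log(C_0/S_\Lambda)\ge0$. Lemma 2, (12) and (13) give

$$
d_\Lambda(x,z)\le d_\Lambda(x,y)+d_\Lambda(y,z),\qquad d_\Lambda(x,x+e)\le\log(1/t)+C. \tag{14}
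$$

The constants in (6), (7) and (14) are uniform for $t\le1$.

**4.** In this section we prove Theorem 2 and construct $\gamma$. Given (7) and (10), the first task is a multiscale argument of a familiar kind [14].

We claim that if $\ell$ is large, $m\ell\ge\sqrt\ell/2$ and $100\ell\le R\le\ell^3$, then

$$
p\big(R,\,m(1-29\ell/R)\big)\le C_d(R/\ell)^{2d}p(\ell,m)^2+CR^{2d}e^{-m\ell/4}, \tag{15}
$$

where $C_d$ depends only on $d$.

Call $z$ singular if $\Phi_\ell(z)>e^{-m\ell}$, and cover $B_{2R}(0)$ by translates of $B_\ell(0)$. Singular sites at distance at least $6\ell$ belong to translates which depend on disjoint sets of potentials. So, outside an event bounded by the first term of (15), all singular sites of $B_{2R}(0)$ lie in one cube $B_{6\ell}(z_0)$ with $z_0\in B_{2R}(0)$. By (7), outside an event bounded by the second term, all cubes of radius $6\ell$ or $R$ centred in $B_{2R}(0)$ have $\Delta\ge e^{-m\ell/2}$.

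Fix $x\in B_R(0)$, put $B=B_R(x)$, and let $f(z)=t\sum_{(w,v)\in\partial B}\hat G_B(z,w)$. By (6), $f\le CR^de^{m\ell/2}\le e^{m\ell}/2$. For $|z-x|\le R-14\ell$, inequality (10) provides one of two moves.

- If $z\notin B_{6\ell}(z_0)$, then $f(z)\le e^{-m\ell}f(z')$ for some $z'$ with $|z'-z|=\ell$.
- If $z\in B_{6\ell}(z_0)$, first apply (10) to this cube, which costs a factor at most $e^{m\ell}/2$. Then apply it to $B_\ell(v)$ at the non-singular exit site $v$. We get $f(z)\le f(z')/2$ for some $z'$ with $|z'-z_0|\le7\ell$.

Start at $x$ and repeat. Since $f$ at least doubles at each move, we eventually reach a site with $|z-x|>R-14\ell$. All moves of the second kind begin and end within $7\ell$ of $z_0$, so there are at least $R/\ell-28$ moves of the first kind. Hence $\Phi_R(x)=f(x)\le e^{-m(R-29\ell)}$, which proves (15).

Choose $Y_0$ large, depending only on $d$, and put $\eta=Y_0^{-16d}$. Take $\ell_*\ge Y_0^2$ large. Starting from the given pair $(\ell_0,m_0)=(\ell,m)$, set

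$$
Y_{k+1}=Y_k^{3/2},\qquad\ell_{k+1}=\lceil Y_k\ell_k\rceil,\qquad m_{k+1}=m_k(1-29/Y_k).
$$

Then $m_k\ge m_0/2$, and $\ell_k/Y_k^2$ is bounded and at least 1. If $p(\ell_k,m_k)\le Y_k^{-16d}$, then (15) gives

$$
p(R,m_{k+1})\le(C_d+1)Y_k^{-26d}\le Y_{k+1}^{-16d}\qquad(Y_k\ell_k\le R\le Y_k^3\ell_k).
$$

This continues the induction. These ranges cover all large $R$, and $R=O(Y_k^5)$ in each. Thus (5) holds.

For $t\le1$ we may choose $\ell_*$ independently of $t$. By (6) and (7), with probability at least $1-\eta$ we have $\Phi_{\ell_*}(x)\le Ct$ for all $x\in B_{\ell_*}(0)$. For small $t$ the criterion therefore holds with $m=c\log(1/t)$.

Now suppose that the reference problem is localised. By (2) the criterion applies, so after decreasing $m$ we have $p(R,m)=O(R^{-4d})$. By the Borel–Cantelli lemma and (11), $G_{B_R(z)}(x,y;\tau)$ converges with probability one, uniformly in $\tau$, to a limit $G$ independent of $z$. This limit is stationary and satisfies (11). The function $d_\infty=\log(C_0/\sup_\tau G)$ satisfies (14).

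By Kingman's theorem [15], $d_\infty(0,nx)/n$ tends almost surely to a non-random limit $\gamma(x)$ for each $x\in\mathbb Z^d$. The function $\gamma$ is even, homogeneous and subadditive, so it extends to a seminorm on $\mathbb R^d$. Since $d_\infty$ is Lipschitz by (14), approximation by finitely many rational directions gives (3).

By (11), $G(0,x;\tau)\le C_0\Phi_{|x|}(0)$. Hence $\gamma(x)\ge m|x|$, and $\gamma$ is a norm. Together with (14), this proves Theorem 1(i) and completes the proof of Theorem 2.

We shall need (3) on the torus, whose quantities we mark by the index $L$. If $\alpha>0$ is small and $R=\lfloor\alpha L\rfloor$, then

$$
L^{-1}\max_{|x-y|\le R+1}|d_L(x,y)-\gamma(y-x)|\to0\quad\text{in probability}. \tag{16}
$$

Indeed, by the Lipschitz bound it is enough to treat a bounded number of pairs. For one pair, compare the torus with an infinite system having the same potential on $B_{\lfloor L/4\rfloor}(x)$. By (11), their Green functions differ by $O(e^{-mL/4})$ with probability tending to one. For small $\alpha$ this is negligible against the lower bound $S_L\ge e^{-CR}$ from (14). Now (3) gives (16).

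**5.** We next prove that the lines stay pinned inside $K$. Let $g$ be an interior point, so that the reference problem is localised. Choose $b>0$ such that $|g\cdot x|\le\gamma(x)-4b|x|$ for all $x$. By (7) and (16), with probability tending to one, $\Delta_L\ge L^{-3d}$ and

$$
e^{|g\cdot(y-x)|}S_L(x,y)\le e^{bR-4b|y-x|}\qquad(|y-x|\le R+1). \tag{17}
$$

Fix such a potential, and let $\mathcal G^s$ be the dimer Green function on the torus with field $sg$, where $0\le s\le1$.

Given a site $x$, let $D$ consist of all points over $B_R(x)$. Choose a function $\chi$ on the torus with $\chi(z)=sg\cdot(z-x)$ on $B_{R+2}(x)$. In the graph with zero field, multiply the weight of every step from $z$ to $z'$ by $e^{\chi(z')-\chi(z)}$. The new graph agrees on $D$ with the graph with field $sg$. For $V,W$ over $v,w$, its Green function is $\mathcal G'(V,W)=e^{\chi(w)-\chi(v)}\mathcal G^0(V,W)$.

Let $X$ lie over $x$ or over a neighbour of $x$. By (17), (8) and (14), near the limit we have $\mathcal G'(X,Y)\le2e^{bR}$ for $Y\in D$, and

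$$
\sum_{V\to W}\mathcal G'(X,V)A(V,W)\le e^{-2bR},\qquad\sum_{V\to W}A(V,W)\mathcal G'(W,X)\le e^{-2bR}.
$$

Here the sums are over all steps crossing the boundary of $D$. Since $x$ is arbitrary, (9) gives

$$
\max\mathcal G^s\le2e^{bR}+e^{-2bR}\max\mathcal G^s,
$$

and so $\max\mathcal G^s\le4e^{bR}$. Now apply (9) in both orders. For every step $Y\to X$ with $X$ over $x$ we obtain

$$
|\mathcal G^s(X,Y)-\mathcal G'(X,Y)|\le4e^{-bR}. \tag{18}
$$

The mean number of edges of $\sigma$ on this step is $A(Y,X)\mathcal G^s(X,Y)$. Therefore

$$
\frac d{ds}\log Z=\sum_{Y\to X}(g\cdot e)\,A(Y,X)\,\mathcal G^s(X,Y),
$$

where the sum is over the steps with non-zero displacement $e$. If each $\mathcal G^s$ is replaced by the corresponding $\mathcal G'$, the exponential factors cancel. What remains is the derivative at $s=0$, which vanishes.

The weights of these steps add up to at most $C\beta L^d$. So by (18) the derivative is at most $C\beta L^de^{-bR}$. Integrating over $s$ and passing to the limit proves Theorem 1(iii). Since the $\delta_L$ are uniformly bounded and uniformly Lipschitz on bounded sets, the first half of (4) follows for all $g\in K$. If $K=\{0\}$ it is trivial.

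**6.** We turn to the converse. Localisation is not assumed in this section. The potential is fixed, and $\mathbf P$ refers to the torus with $g=0$. We consider finitely many large scales $R$, with $R+3<L/4$, and take $\beta$ large and then $\varepsilon$ small.

Put $\theta=4d+2$ and $T=R^{\theta+2}$, and define the block

$$
Q=B_{R+3}(x)\times[-2T,2T].
$$

Given a perfect matching $\sigma$ of the torus graph, delete from $Q$ the vertices which $\sigma$ matches to the outside. Conditionally on the edges of $\sigma$ not contained in $Q$, the rest of $\sigma$ is a random perfect matching of the remaining graph. Let $F(X,Y)$ be the Green function of that graph, and put

$$
\hat F(y,z)=\varepsilon^2\sum_{s,\tau}F((y,s),(z,\tau)).
$$

These are random variables under $\mathbf P$. Summing over the outside edges shows that $\mathbf EF\le\mathcal G\le C$. By time reversal, $\hat F(y,z)$ and $\hat F(z,y)$ have the same law.

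For $0<h\le1$ and $u:\mathbb Z^d\to\mathbb R$ put

$$
I_R(x)=\mathbf E\log\Big[1+h^2\sum_{y,z\in B_{R+3}(x)}\hat F(y,z)\,e^{u(z)-u(y)}\Big].
$$

**Lemma 3.** *Let $g\in\mathbb R^d$ and $0<h\le1$. Near the limit there is a function $u$, with $u(x)-g\cdot x$ periodic of period $L$, such that for all the scales $R$*

$$
L^{-d}\sum_xI_R(x)\le R^C\,[\delta_L(g)+h]. \tag{19}
$$

*Proof.* We allow lines to begin and end, and choose the gauge in which this lowers the free energy least. The minimisation is modelled on the capacity method for permanents [16].

Let $\chi$ be a function on the torus, and let $Z(h,\lambda,\chi)$ be the total weight of *all* matchings of the torus graph with field $g$. Here every step weight is multiplied by $e^{\varepsilon\lambda}$, and each uncovered vertex $X_i^\pm$ over $x$ has weight $\varepsilon hM^{-1/2}e^{\pm\chi(x)}$.

This sum is unchanged when a constant is added to $\chi$. For all $x\ne y$ it contains a positive multiple of $e^{\chi(y)-\chi(x)}$. Hence $f(h,\lambda)=\min_\chi\log Z(h,\lambda,\chi)$ is attained. The function $f$ is convex in $(\log h,\lambda)$, and at each point it is touched from above by the smooth function $\log Z(\cdot,\cdot,\chi)$, with $\chi$ a minimiser. So $f$ is differentiable and has the same gradient there.

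At a minimiser, the mean numbers of uncovered vertices of the two signs over $x$ are equal. By symmetry in time and in the slots, all vertices over $x$ are then uncovered with the same probability $p_x$.

Let $a,b$ be vertices of opposite signs, and let subscripts denote deleted vertices. The Heilmann–Lieb inequality [17] states that $Z_aZ_b\le Z\,Z_{ab}$. It follows by switching along the alternating path from $a$, which cannot reach $b$ by parity.

Take for $ab$ an edge of a step from $x$ to $x$. For $\lambda\ge0$ its weight is at least $1/(4M)$. It is used with probability $\nu_x/M^2$, where $\nu_x$ is the mean number of edges on that step. Therefore

$$
p_x^2\le\frac{\varepsilon^2h^2}M\cdot4M\cdot\frac{\nu_x}{M^2}.
$$

It follows that

$$
\partial_hf=\frac{2M\beta}{\varepsilon h}\sum_xp_x\le4\beta\sum_x\sqrt{\nu_x}\le4\beta L^d+\beta\sum_x\nu_x\le4\beta L^d+\partial_\lambda f.
$$

Integration along the segment from $(0,h)$ to $(h,0)$ gives a function $\chi$ with

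$$
\log Z(h,0,\chi)\le\log Z(0,h,0)+4\beta hL^d. \tag{20}
$$

Set $u(x)=g\cdot x+\chi(x)$.

For a lower bound on the left side, take any family of disjoint translates of $Q$. Keep only the matchings that cover every vertex outside these blocks and leave at most one pair of opposite signs uncovered in each block. Inside a block the field is a gradient, so it multiplies $F((y,s),(z,\tau))$ by $e^{g\cdot(z-y)}$. Thus

$$
Z(h,0,\chi)\ge Z^0\;\mathbf E\Big[e^{g\cdot\mathcal J(\sigma)}\prod_Q\Big(1+h^2\sum_{y,z}\hat F(y,z)e^{u(z)-u(y)}\Big)\Big].
$$

Here $Z^0$ is the partition function of the perfect matchings at $g=0$, and $\mathcal J(\sigma)$ is the total displacement of the edges of $\sigma$. By time reversal, $\mathbf E\mathcal J=0$. By Jensen's inequality and (20), the sum of $I_R$ over the blocks is at most

$$
\log Z(0,h,0)-\log Z^0+4\beta hL^d.
$$

The parameter $\lambda=h$ raises the chemical potential by $h$, which lowers the ground state energy by at most $ChL^d$. Near the limit the last expression is therefore at most $\beta L^d[\delta_L(g)+Ch]$.

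Finally, divide the sites into at most $CR^d$ classes, so that the blocks centred at sites of one class are disjoint. Each block has at least $\beta/(6T)$ disjoint translates in time, all with the same $I_R$. Summing over the classes gives (19). ∎

Call $x$ *non-resonant* if $\Delta_{B_R(x)}\ge R^{-\theta}$. By (7), this fails with probability $O(R^{-d-1})$.

**Lemma 4.** *Let $m>0$, let $R$ be large depending on $m$, and put $B=B_R(x)$. Near the limit the following hold for every function $u$.*

*(a) If $|y-x|\le R$, then, with $C$ independent of $m$,*

$$
|u(y)-u(x)|\le CR+2\log(1/h)+4I_R(x).
$$

*(b) If $x$ is non-resonant and $\Phi_R(x)>e^{-mR}$, there is a site $y$, independent of $u$, with $R-1\le|y-x|\le R$ and*

$$
|u(y)-u(x)|\le2mR+2\log(1/h)+CR^dI_R(x).
$$

*(c) If $x$ is non-resonant, $\Phi_R(x)\le e^{-mR}$ and $\hat G_B(x,y)\ge e^{-mR/2}$, then*

$$
|u(y)-u(x)|\le\log\big(2/\hat G_B(x,y)\big)+2\log(1/h)+4I_R(x).
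$$

*Proof.* The definition of $I_R$ and the symmetry of the law of $\hat F$ show that

$$
\mathbf P\{\hat F(x,y)\ge a\}\ge p\quad\Longrightarrow\quad|u(y)-u(x)|\le\log\frac1{h^2a}+\frac{I_R(x)}p. \tag{21}
$$

Apply (12) inside $Q$. It shows that $\hat F(x,y)$ is at least the conditional mean of $\mathcal W$ given the outside edges. The event in (13) has conditional probability at least $1/4$ with probability at least $1/4$. So $\mathbf P\{\hat F(x,y)\ge e^{-CR}\}\ge1/4$, and (21) gives (a).

For (b) and (c), apply Lemma 1 with $D=B\times[-T,T]$. Take for $\Gamma$ the graph of $B$, and for $\Gamma'$ the graph defining $F$. Sum, with weight $\varepsilon^2$, over $X=(y,s)$ with $0\le s<1$ and $Y=(z,\tau)$ with $|\tau|\le T/2$. For $y,z\in B$ this gives

$$
\hat G_B(y,z)\le\hat F(y,z)+t\sum_{(w,v)\in\partial B}\hat F(y,v)\,\hat G_B(w,z)+\mathcal E(y,z). \tag{22}
$$

The sum comes from the steps entering through the side of $D$. The term $\mathcal E\ge0$ collects the steps through the top and bottom of $D$, the part of $\hat G_B$ outside the time window, and the errors of approximation.

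In the first two of these contributions, $G_B$ is evaluated at time separations of at least $T/4$, and $\Delta_BT\ge R^2$. Since $\mathbf EF\le C$, inequality (6) gives $\mathbf E\mathcal E\le R^Ce^{-R^2/4}$ near the limit. So with probability at least $1/2$ we have $\mathcal E(y,z)\le e^{-R^2/6}$ for all $y,z$.

To prove (b), put $y=x$ in (22) and sum over $z$ on the inner boundary of $B$. Since $\hat G_B\le2C_0R^\theta$, on this event

$$
\Phi_R(x)\le R^C\Big[\max_{R-1\le|v-x|\le R}\hat F(x,v)+e^{-R^2/6}\Big].
$$

The maximum is therefore at least $e^{-2mR}$. Hence some fixed $v$ satisfies $\mathbf P\{\hat F(x,v)\ge e^{-2mR}\}\ge cR^{-d}$, and (21) applies.

To prove (c), put $z=x$. The middle term of (22) is at most $\Phi_R(x)\max_v\hat F(y,v)$, which is below $R^Ce^{-mR}$ with probability at least $3/4$. So $\hat F(y,x)\ge\hat G_B(x,y)/2$ with probability at least $1/4$, and (21) applies again. ∎

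**7.** We can now prove the second half of (4). Suppose that $g\ne0$ and that $\langle\delta_L(g)\rangle\to0$ along a sequence of values of $L$, to which we restrict ourselves. We show first that the reference problem is localised, and then that $g\in K$.

For the first assertion we build a map of $\mathbb R^d$ from $d$ functions $u$. If localisation fails, Lemma 4(b) shows that this map nearly identifies distant points, in most places and at many scales. The next lemma excludes that. It is a simple case of quantitative differentiation (compare [18]). Means and densities are taken over a period.

**Lemma 5.** *For all $A_0,\kappa>0$ there is $c_1>0$ with the following property. For every $k\ge1$ there is a finite set $\mathcal S\subset\mathbb N$ such that, whenever $s_0>0$ and $v:\mathbb R^d\to\mathbb R^d$ is $A_0$-Lipschitz with $v(x)-\kappa x$ periodic of some period $L$, there are $R\in s_0\mathcal S$ and a set of points $x$ of density at least $c_1$ for which*

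$$
|v(y)-v(y')|\ge c_1R\quad\text{whenever}\quad|y-x|,\,|y'-x|\le kR,\quad|y-y'|\ge R/2. \tag{23}
$$

*Proof.* Let $v_a$ be the convolution of $v$ with a Gaussian of width $a$. Put $a_j=s_0\lambda^{2j}$, where $\lambda$ is a large integer. The Fourier multipliers decrease with $a$, so

$$
\sum_j\operatorname{mean}|\nabla v_{a_j}-\nabla v_{a_{j+1}}|^2\le C.
$$

Among the first $J$ terms, one is at most $C/J$. For that $j$ put $a=a_j$, $b=a_{j+1}$, $R=\lambda a$ and $w=\nabla v_a-\nabla v_b$.

Since $v_b(x)-\kappa x$ is periodic, the mean of $\det\nabla v_b$ is $\kappa^d$. As $\nabla v_b$ is bounded, there is $c_1=c_1(A_0,\kappa,d)>0$ such that $|\nabla v_b(x)\xi|\ge8c_1|\xi|$ for all $\xi$, on a set of $x$ of density at least $2c_1$.

The function $w$ is $(C/a)$-Lipschitz. If $\|w(y)\|>2c_1$ at a point within $kR$ of $x$, the integral of $\|w\|^2$ over the cube of radius $(k+1)R$ about $x$ is at least $ca^d$. Such points $x$ have density at most $C(k\lambda)^d/J$, which is below $c_1$ for large $J$. Discard them.

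The function $\nabla v_b$ is $(C/b)$-Lipschitz. For the remaining $x$ and $|y-x|\le kR$ we thus have

$$
\|\nabla v_a(y)-\nabla v_b(x)\|\le2c_1+Ck/\lambda\le4c_1,
$$

if $\lambda$ is large. Hence $|v(y)-v(y')|\ge4c_1|y-y'|-Ca\ge c_1R$. Choosing first $\lambda$ and then $J$ proves the lemma with $\mathcal S=\{\lambda^{2j+1}:0\le j<J\}$. ∎

Let $s$ be a large integer and $h=e^{-\sqrt s}$. We call a quantity *negligible* if it is $O(s^Ce^{-\sqrt s})$, uniformly in $L$. The period $L$ is taken large after $s$ has been fixed.

Assume that the reference problem is not localised. Put $\kappa=|g|$. By convexity and lattice symmetry, $\langle\delta_L(\kappa e_i)\rangle\le\langle\delta_L(g)\rangle$ for each coordinate vector $e_i$. So, with probability tending to one, $\delta_L(\kappa e_i)\le h$ for all $i$.

For such a potential, apply Lemma 3 to these $d$ fields, with the same $\beta$ and $\varepsilon$. We obtain $u=(u_1,\dots,u_d)$ with $u(x)-\kappa x$ periodic. Let $I_R$ now denote the sum of the $d$ corresponding functions. Its mean is negligible for $s\le R\le s^3$.

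We replace $u$ by a Lipschitz map, using the usual truncation [19]. Extend $u$ and $I_s$ as constants on unit cells, and let $\bar u$ be a smooth mollification of $u$ of radius $s/2$. By Lemma 4(a),

$$
|\bar u-u|\le C(s+I_s),\qquad|\nabla\bar u|\le C(1+I_s).
$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. We use two standard facts: the density of $\{\mathcal MI_s>1\}$ is at most $C$ times the mean of $I_s$, and every smooth function satisfies

$$
|\bar u(x)-\bar u(y)|\le C_d|x-y|\,\big(\mathcal M|\nabla\bar u|(x)+\mathcal M|\nabla\bar u|(y)\big).
$$

Thus $\bar u$ is $A_0$-Lipschitz on the periodic set $\Sigma=\{\mathcal MI_s\le1\}$, with $A_0$ independent of $s$ and $L$. Put

$$
v_i(x)=\inf_{y\in\Sigma}\,[\bar u_i(y)+A_0|x-y|].
$$

Then $v$ is $A_0$-Lipschitz, $v=\bar u$ on $\Sigma$, and $v(x)-\kappa x$ is periodic. Moreover $|v-u|\le Cs$ at all lattice sites outside a set of negligible density.

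Take $c_1$ from Lemma 5 and put $m=c_1/3$. Call a site $y$ *conducting* at scale $R$ if it is non-resonant and $\Phi_R(y)>e^{-mR}$. Since localisation fails, Theorem 2 gives $p(R,m)>\eta$ for all large $R$. So $B_R(0)$ contains a conducting site with probability at least $\eta/2$. This event depends only on the potential in $B_{2R}(0)$. We can therefore fix $k$, independent of $R$, such that $B_{kR}(0)$ contains no conducting site with probability at most $c_1/4$.

Let $\mathcal S$ be the set given by Lemma 5 for $k+2$, and take $s_0=s^2$. By the law of large numbers, for large $L$ we may choose the potential so that it also has the following property: for each $R\in s^2\mathcal S$, the sites with no conducting site within $kR$ have density at most $c_1/2$.

Let $R$ be the scale provided by Lemma 5. Call a site exceptional if $|v-u|>Cs$ or $I_R>R^{-d}$ there. The points within $(k+2)R$ of an exceptional site have negligible density. Hence there is a point $x$ such that

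- (23) holds with $k+2$ in place of $k$;
- there is a conducting site $y$ within $kR+1$ of $x$;
- there is no exceptional site within $(k+2)R$ of $x$.

Lemma 4(b) gives a site $y'$ with $R-1\le|y'-y|\le R$, the same for all components of $u$, such that

$$
|v(y)-v(y')|\le2mR+O(s)<c_1R.
$$

This contradicts (23). The reference problem is therefore localised.

It remains to show that $g\in K$. Take $m$ from (2). Fix $r_0\in\mathbb Z^d\setminus\{0\}$ and $\zeta>0$, and put $r=nr_0$, $s=|r|$, $R=s^2$ and $h=e^{-\sqrt s}$. Call $x$ good if it is non-resonant, $\Phi_R(x)\le e^{-mR}$, and

$$
\hat G_{B_R(x)}(x,x+r)\ge e^{-\gamma(r)-\zeta s}.
$$

By (2), (3), (7), (8) and (11), the probability of being good tends to one as $n\to\infty$. So for large $n$, and then large $L$, there is a potential for which $\delta_L(g)\le h$ and the good sites have density at least $1-\zeta$.

Let $u$ be the function given by Lemma 3 for the field $g$. The mean of $u(x+r)-u(x)$ is exactly $g\cdot r$. Use Lemma 4(c) at the good sites, and Lemma 4(a) at scale $s$ at the others. This gives

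$$
g\cdot r\le\gamma(r)+C\zeta s+o(s).
$$

Divide by $n$, let $n\to\infty$, and then let $\zeta\to0$. We obtain $g\cdot r_0\le\gamma(r_0)$ for all $r_0\in\mathbb Z^d$, so $g\in K$. Theorem 1 is proved.

**8.** We conclude with some remarks on the meaning and the limits of the result.

Suppose that the support of $q_0$ lies above $2dt$. Then the reference ground state is empty, and $\hat G$ is the resolvent of the one-particle Anderson operator at the chemical potential. For $d=1$ the boundary of $K$ is then given by the equation of [3] at that real energy. Theorem 1 shows that the same rule holds at positive density, once the resolvent is replaced by the Green function of the interacting ground state.

No gap uniform in the volume and no integer filling is assumed. By (11) with $R=1$, the mean density tends to $\sum_{k\ge0}\mathrm{Prob}\{q_0<-kU\}$ as $t\to0$, uniformly in $L$. This number need not be an integer. The small-hopping regime of Theorem 2 is thus not confined to Mott lobes.

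By (11), localisation makes the mean one-body density matrix tend to zero at large distances, uniformly in the volume. Hence, if the reference ground state has off-diagonal long-range order, every non-zero field lowers the energy by an amount proportional to the volume. In all cases $K$ is bounded, so the lines depin at a finite field.

The proofs concern on-site repulsion and infinitely thick samples. They do not determine the whole range of parameters in which (2) holds. Outside $K$ we have proved only the lower bound in (4). The existence of the limit of $\langle\delta_L(g)\rangle$ there, and the rate at which the tilt sets in, are not addressed here.
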